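\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{dfn}[thm]{Definition}

\newcommand\mdl{\mathsf{MDL}}
\newcommand\brm{\mathsf{BRM}}
\newcommand\win{\mathsf{WIN}}
\newcommand\X{\mathcal X}
\newcommand\T{\mathcal T}
\newcommand\F{\mathcal F}
\newcommand\E{\mathbb E}
\newcommand\R{\mathbb R}
\newcommand\eps{\varepsilon}
\newcommand\block[1]{\smallskip\par\noindent{\sffamily\slshape #1}}

\begin{document}

\title{\Large\sffamily\bfseries On Probability Estimation with Bounded Recall:\\ The Constant $\pi^2/8$ for Regular Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-50pt}
\begin{center}
\parbox{.95\textwidth}{\small
\textbf{\sffamily Abstract.}
Adaptive models in data compression discount old letters. We determine what it costs to discard them altogether.
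A model has recall $M$ if its predictions ignore all but the last $M$ letters.
We compare such a model, on every individual sequence, to the best member of a regular family: a compact, smoothly and identifiably parametrized $k$-dimensional family of finite-order Markov sources over a finite alphabet, with positive transition probabilities.
We show that the optimal redundancy per letter is $(1+o(1))\,k\pi^2/(8M)$ nats as $M\to\infty$.
The lower bound holds for all models of recall $M$, and time-invariant models attain it.
For memoryless families this improves on periodic resets by a factor of order $\log M$, and it is $\pi^2/4$ times the optimal rate for i.i.d.\ inputs.
Against all memoryless sources on $N$ letters, with no lower bound on their probabilities, an explicit weighted window has rate at most $2(N-1)/(M+2)$. For fixed $N$ this is optimal up to a factor $16/\pi^2+o(1)$.}
\end{center}

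\section{Introduction}

\paragraph{Background.}
A statistical compressor predicts a distribution $p$ for the next letter $x$ and spends about $-\log p(x)$ nats on it.
The quality of its model is measured by the redundancy, the code length in excess of a competitor chosen in hindsight.
Real data changes its statistics, so practical models age their observations. A standard competitor is therefore the Piecewise Stationary Model (PWS), which may use a different source in each of $s$ segments.

Aging has a price even when the competitor never changes.
A model that forgets has to learn the same parameters again and again, so its redundancy grows linearly in the input length $n$.
Analyses of particular aging rules bound this price from above.
We ask how much of it is unavoidable: \emph{if a model may use only the last $M$ letters, in any way whatsoever, how small can its worst-case redundancy per letter be?}
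The same constraint arises when old data must be erased, or when a predictor has a context window of fixed length.

\paragraph{Previous Work.}
With unbounded memory a $k$-parameter family costs about $\frac k2\log n$ nats, both on average and on individual sequences \cite{kt,shtarkov,rissanen}.
Resetting the KT-estimator every $M$ letters thus costs about $(N-1)\log M/(2M)$ per letter for an alphabet of size $N$. This leads to redundancy $O(s\sqrt{n\log n})$ against a PWS \cite{shamir}.
Mattern \cite{mattern15} removed the logarithm for binary inputs by exponential smoothing of probabilities. With smoothing rate $e^{-1/M}$ his bound for one segment is $O(1/M)$ per letter, and a tuned rate gives $O(s\sqrt n)$ against a PWS. Larger alphabets are treated in \cite{mattern17}.
Exponential smoothing never discards a letter, so these results leave open whether complete forgetting costs the extra factor $\log M$.

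For i.i.d.\ inputs it does not. The optimal expected redundancy of a prediction from $M$ letters is $(1+o(1))(N-1)/(2M)$, by work of Krichevskiy \cite{krichevskiy} and of Braess and Sauer \cite{braess}.
Individual sequences behave differently.
In repeated games and prediction with expert advice, standard algorithms have constant regret per round when they are run on a sliding window \cite{zapechelnyuk,schneider}.
Schneider and Vodrahalli \cite{schneider} show that for expert advice resets achieve the optimal order $M^{-1/2}$, and that averaging over the reset times makes the algorithm time-invariant.
For code length on individual sequences we know of no earlier bound for recall $M$ that is better than the one for resets.
Bounding the number of states of a model \cite{meron} is a different restriction, since a state may depend on arbitrarily old letters.

\paragraph{Our Contribution.}
We answer the question, including the leading constant, for every regular $k$-parameter family (Assumption~\ref{asm}). Examples are memoryless, Markov and tree sources with probabilities bounded away from zero. The optimal redundancy per letter is
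\[
 (1+o(1))\,\frac{k\pi^2}{8M}\qquad(M\to\infty).
\]
In Section~\ref{sec:red} we first prove the lower bound for all models of recall $M$.
We then construct, for every $\eps>0$ and large $M$, a time-invariant model that is within a factor $1+\eps$ of this rate and pays only $O(\log M)$ for each segment of a PWS.
So the logarithm is avoidable. However, in contrast to unbounded memory, individual sequences are harder than i.i.d.\ inputs already in the leading term.
The constant comes from an extremal problem for polynomials that was solved by Lachance, Saff and Varga \cite{lsv}. We connect it to coding by cutting the input into long blocks and using local asymptotic normality \cite{vaart} within each block.

Section~\ref{sec:choice} describes the weights that our model gives to the past. It also treats the competitor of \cite{mattern15}, a memoryless PWS with arbitrary probabilities.
For this competitor we determine the order $1/M$ and place the constant between $\pi^2/8$ and $2$ per parameter; its exact value remains open.
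Section~\ref{sec:end} concludes.

\section{Preliminaries}

\paragraph{Sequences.}
Letters come from an alphabet $\X$ of size $N\ge2$. We write $x_{a:b}$ for $x_a\dots x_b$ and $x_{<t}$ for the letters before position $t$.
Positions $t\le0$ hold a fixed padding letter.
Given an order $r\ge0$, the \emph{context} of position $t$ is $x_{t-r:t-1}\in\X^r$. Contexts are always read from the whole input, also when we code only a part of it.

\paragraph{Code Length and Entropy.}
Logarithms are natural, $D$ is the Kullback--Leibler divergence and $\|\cdot\|$ is the Euclidean norm.
A \emph{table} $p$ contains a distribution $p(\cdot\mid c)$ on $\X$ for every context $c$. It assigns the code length
\[
 \ell(x_{a:b};p):=-\sum_{a\le t\le b}\log p(x_t\mid x_{t-r:t-1}).
\]
The \emph{empirical entropy} $h(x_{a:b})$ is the minimum of this quantity over all tables of order $r$.

\paragraph{Families.}
Our competitors use tables $p_\theta$ with $\theta\in\T$, and we abbreviate $\ell(\,\cdot\,;\theta):=\ell(\,\cdot\,;p_\theta)$.

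\begin{asm}[Regular family]\label{asm}
The tables $p_\theta$ are defined on an open set $\mathcal U\subseteq\R^k$, $k\ge1$, and have positive entries.
The map $\theta\mapsto p_\theta$ is injective and three times continuously differentiable, and its derivative has rank $k$ everywhere.
The set $\T\subset\mathcal U$ is compact and has non-empty interior.
\end{asm}

\noindent
For instance, if $0<\eta<1/N$, then the tables with all entries at least $\eta$ form a regular family with $k=N^r(N-1)$.
Throughout, constants may depend on the family.

Under $p_\theta$ the contexts form an irreducible aperiodic Markov chain. Let $\nu_\theta(c)>0$ be its stationary distribution and $\nu_\theta(c,x):=\nu_\theta(c)p_\theta(x\mid c)$.
Differentiating $\sum_xp_\theta(x\mid c)=1$ gives $\sum_xp_\theta(x\mid c)\nabla\log p_\theta(x\mid c)=0$ and shows that the Fisher information
\[
 I_\theta:=\sum_{c,x}\nu_\theta(c,x)\,\nabla\log p_\theta(x\mid c)\,\nabla\log p_\theta(x\mid c)^{\top}
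\]
equals $-\sum_{c,x}\nu_\theta(c,x)\nabla^2\log p_\theta(x\mid c)$.
It is positive definite and continuously differentiable in $\theta$. We put $|u|_\theta^2:=u^\top I_\theta u$.

\paragraph{Models and Recall.}
A \emph{model} $\mdl$ gives a distribution $\mdl(\,\cdot\,;x_{<t})$ on $\X$ for every $t\geq1$ and every $x_{<t}$. Its code length is $\ell(x_{1:n};\mdl):=-\sum_{t=1}^n\log\mdl(x_t;x_{<t})$.

\begin{dfn}
A model has \emph{recall} $M$ if $\mdl(\,\cdot\,;x_{<t})$ depends only on $t$ and $x_{t-M:t-1}$.
Such a model is \emph{time-invariant} if its prediction depends on $x_{t-M:t-1}$ alone.
\end{dfn}

\noindent
The redundancy against a PWS with at most $s$ segments is
\[
 R_s(x_{1:n};\mdl):=\ell(x_{1:n};\mdl)-\min_{\mathcal S}\sum_{(a,b]\in\mathcal S}\ \min_{\theta\in\T}\ell(x_{a+1:b};\theta),
\]
where $\mathcal S$ ranges over the partitions of $(0,n]$ into at most $s$ intervals.
The quantity we want to determine is
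\[
 \rho_M:=\inf_{\mdl\text{ of recall }M}\ \limsup_{n\to\infty}\ \frac1n\max_{x_{1:n}}R_1(x_{1:n};\mdl).
\]

\section{Redundancy Analysis}\label{sec:red}

\paragraph{First Main Result.}
We begin with the lower bound.

\begin{thm}\label{thm:lower}
Let Assumption~\ref{asm} hold and let $0<\eps<1$. There are constants $C$ and $M_0$ such that for all $M\ge M_0$, all $n$ and every model $\mdl$ of recall $M$,
\[
 \max_{x_{1:n}}R_1(x_{1:n};\mdl)\ \ge\ (1-\eps)\,\frac{k\pi^2}{8M}\,n-C .
\]
\end{thm}

\noindent
The model may know $t$ and $n$, and its running time is unrestricted.
Our hard inputs have local statistics that fluctuate around a random level.
The fluctuations are as large as ordinary sampling noise, but their correlations make the last $M$ letters a poor guide to what follows.
Two lemmas identify the worst correlations. For $m\ge1$ let $\F_m$ be the set of real polynomials $f$ of degree at most $m$ with $f(0)=1$ and $f(1)=0$, and let
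\begin{equation}\label{eq:sigma}
 \sigma_m:=\Big(\cos\frac{\pi}{2(m+1)}\Big)^{-(m+1)},\qquad\text{so that}\qquad \lim_{m\to\infty}m\log\sigma_m=\frac{\pi^2}8 .
\end{equation}
The first lemma is due to Lachance, Saff and Varga \cite{lsv}. We include a short proof that uses the lattice factorization of lossless filters \cite{vaidyanathan}.

\begin{lem}\label{lem:poly}
We have $\min_{f\in\F_m}\max_{|z|=1}|f(z)|=\sigma_m$.
\end{lem}
\begin{proof}
Let $O_\phi$ be the rotation of the plane by the angle $\phi$ and let $\Delta=\mathrm{diag}(1,z)$. Angles $\phi_0,\dots,\phi_m$ define real polynomials $F,G$ of degree at most $m$ by
\begin{equation}\label{eq:lattice}
 (F,G)^\top=O_{\phi_m}\Delta\,O_{\phi_{m-1}}\cdots\Delta\,O_{\phi_0}(1,0)^\top .
\end{equation}
They satisfy $|F|^2+|G|^2=1$ on the unit circle, $F(0)=\prod_j\cos\phi_j$ and $F(1)=\cos\sum_j\phi_j$.
If all angles equal $\pi/(2m+2)$, then $f=F/F(0)$ lies in $\F_m$ and $|f|\le\sigma_m$ on the circle.

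Conversely, let $f\in\F_m$ and $F=f/\max_{|z|=1}|f|$. By the Fej\'er--Riesz theorem there is a real polynomial $G$ of degree at most $m$ with $|F|^2+|G|^2=1$ on the circle.
We claim that every such pair with $F(0)\ne0$ has the form \eqref{eq:lattice}. This is clear for $m=0$.
For $m\ge1$ write $(F,G)^\top=\sum_jv_jz^j$. The coefficient of $z^m$ in $|F|^2+|G|^2$ is $v_0\cdot v_m$, so $v_0\perp v_m$.
Some rotation $O_{-\phi_m}$ therefore moves $v_0\neq0$ to the first axis and $v_m$ to the second.
The rotated pair equals $\Delta(\tilde F,\tilde G)^\top$, where $\tilde F,\tilde G$ have degree at most $m-1$ and $\tilde F(0)\ne0$. The claim follows by induction.

Now reduce the angles modulo $\pi$ into $(-\frac\pi2,\frac\pi2)$. From $F(1)=0$ we get $\sum_j|\phi_j|\ge\frac\pi2$.
Since $\log\cos$ is concave and decreasing on $[0,\frac\pi2)$, we obtain $|F(0)|\le1/\sigma_m$, that is, $\max_{|z|=1}|f|\ge\sigma_m$.
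\end{proof}

\begin{lem}\label{lem:gauss}
Let $0<\tau<\sigma_m$. There are a stationary centered Gaussian sequence $(\xi_i)$ of variance $1$ and an independent centered Gaussian variable $U$, of some variance $v$, such that $Z_i:=U+\xi_i$ satisfies
$\operatorname{Var}(Z_i\mid Z_{i-m:i-1})\ge\tau^2$.
\end{lem}
\begin{proof}
The probability measures $\lambda$ on the unit circle form a convex, weakly compact set. The integral $\int|f|^2\,d\lambda$ is linear in $\lambda$, convex in $f$ and continuous in each.
By Sion's minimax theorem \cite{sion} and Lemma~\ref{lem:poly}, some $\lambda$ satisfies $\int|f|^2d\lambda\ge\sigma_m^2$ for all $f\in\F_m$.
As $|f(\bar z)|=|f(z)|$, we may take $\lambda$ invariant under conjugation.
Mix $\lambda$ with the uniform measure, giving the latter a positive weight so small that still $\int|f|^2d\lambda>\tau^2$ on $\F_m$.
Let $(\xi_i)$ have spectral measure $\lambda$. Then
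\[
 \operatorname{Var}(Z_i\mid Z_{i-m:i-1})=\min\Big\{\int|f|^2d\lambda+v\,f(1)^2\ :\ f\text{ real},\ \deg f\le m,\ f(0)=1\Big\}.
\]
Suppose that this is below $\tau^2$ for all $v$. The uniform part of $\lambda$ bounds the coefficients of the minimizers, and their values at $1$ tend to $0$ as $v\to\infty$.
A limit point lies in $\F_m$ and has $\int|f|^2d\lambda\le\tau^2$, a contradiction.
\end{proof}

\noindent
It remains to turn this Gaussian sequence into a sequence of letters.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an interior point $\theta_0$ of $\T$. After a linear change of parameters, $I_{\theta_0}$ is the identity matrix.
We construct a random input and compare how much the competitor and the model save over the table $p_{\theta_0}$.

\block{Constants.}
By \eqref{eq:sigma} we can fix $m$, $\tau<\sigma_m$ and $\delta>0$ with
\begin{equation}\label{eq:choice}
 m\,(k\log\tau-2\delta)>(1-\eps)\,k\pi^2/8 .
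\end{equation}
Let $Z_i=U+\xi_i\in\R^k$ have independent coordinates, each as in Lemma~\ref{lem:gauss}, and let $\gamma$ be the standard Gaussian measure on $\R^k$.
For an integer $A\geq1$ cut every coordinate axis at the multiples of $1/A$ in $[-A,A]$. This splits $\R^k$ into finitely many boxes.
Let $V_i$ be the box containing $Z_i$, and let $g(V)$ be the mean of $\gamma$ conditioned on the box $V$. Put $u=U$ if $\|U\|\le A$, and $u=0$ otherwise.

As $A\to\infty$ we have $u\to U$ and $g(V_i)\to Z_i$, while $\|g(V_i)\|\le\|Z_i\|+\sqrt k$.
Since $\E[U\cdot Z_i-\frac12\|U\|^2]=kv/2$, dominated convergence lets us fix $A$ with
\begin{equation}\label{eq:A}
 \E\big[u\cdot g(V_i)-\tfrac12\|u\|^2\big]\ge kv/2-\delta .
\end{equation}
From now on $M\to\infty$. All error terms are uniform in $i$, $n$ and the model.

\block{The input.}
The input consists of blocks $y_1,y_2,\dots$ of length $B=\lceil M/m\rceil$. Let $c_i$ be the context of the first letter of $y_i$, and let $P(y\mid c)$ be the probability of block $y$ after context $c$ under $p_{\theta_0}$.
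Define the score $S=S(c,y)$ as $B^{-1/2}$ times the sum of $\nabla\log p_{\theta_0}(\text{letter}\mid\text{context})$ over all but the last $\lceil B^{1/3}\rceil$ positions of $y$.

Under $P(\cdot\mid c)$ the summands are bounded martingale differences, and the average of their conditional covariances tends to $I_{\theta_0}$ in probability.
So $S$ has bounded second moments, and it converges in law to $\gamma$ by the martingale central limit theorem.
For each of the finitely many contexts $c$ and boxes $V$ we get
\begin{equation}\label{eq:clt}
 P(S\in V\mid c)\to\gamma(V)>0\qquad\text{and}\qquad \E_P[S\mid S\in V,\,c]\to g(V).
\end{equation}
To generate the input, first draw $U$ and all $Z_i$. Then, for $i=1,2,\dots$, draw $y_i$ from $P(\cdot\mid c_i)$ conditioned on $S(c_i,y_i)\in V_i$.

\block{What the competitor saves.}
For large $M$ the parameter $\theta=\theta_0+u/\sqrt B$ lies in $\T$. Let $\hat I_i$ be the average of $-\nabla^2\log p_{\theta_0}$ over block $i$. Taylor's theorem gives
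\[
 \ell(y_i;\theta_0)-\ell(y_i;\theta)=u\cdot S(c_i,y_i)-\tfrac12u^\top\hat I_iu+O(B^{-1/6}).
\]
Under $P(\cdot\mid c)$ the matrix $\hat I_i$ tends to the identity in mean. By \eqref{eq:clt} this remains true after conditioning on $S\in V$.
Take the expectation first given $U$, $V_i$ and $c_i$, and then use \eqref{eq:clt} and \eqref{eq:A}. We obtain
\begin{equation}\label{eq:comp}
 \E[\ell(y_i;\theta_0)-\ell(y_i;\theta)]\ge kv/2-\delta-o(1).
\end{equation}

\block{What the model saves.}
Let $Q_i$ be the distribution that the model assigns to block $i$. Let $i\ge m+2$ and $W=(c_{i-m},y_{i-m},\dots,y_{i-1})$.
Since $mB\ge M$, the value of $W$ determines $Q_i$. It also determines $c_i$ and $V_{i-m:i-1}$.

The last $\lceil B^{1/3}\rceil$ letters of block $i-m-1$ follow the unconditioned chain. Hence, given all the $V_j$, the context $c_{i-m}$ equals $c$ with probability $(1+o(1))\nu_{\theta_0}(c)$.
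Given this context and all the $V_j$, the law of $y_{i-m},\dots,y_{i-1}$ depends on the boxes only through $V_{i-m:i-1}$.
Bayes' rule now yields $\Pr(V_i\mid W)=(1+o(1))\Pr(V_i\mid V_{i-m:i-1})$. Since $c_i$ and $y_i$ determine $V_i$, \eqref{eq:clt} gives
\[
 \frac{\Pr(y_i\mid W)}{P(y_i\mid c_i)}=(1+o(1))\,\frac{\Pr(V_i\mid V_{i-m:i-1})}{\gamma(V_i)} .
\]
No distribution determined by $W$ has a smaller expected code length than $\Pr(\cdot\mid W)$. Therefore
\begin{align}
 \E\log\frac{Q_i(y_i)}{P(y_i\mid c_i)}
 &\le\E\log\frac{\Pr(V_i\mid V_{i-m:i-1})}{\gamma(V_i)}+o(1)\notag\\
 &\le\E\,D\big(\mathrm{Law}(Z_i\mid Z_{i-m:i-1})\,\big\|\,\gamma\big)+o(1)\notag\\
 &\le kv/2-k\log\tau+o(1).\label{eq:model}
\end{align}
The second step uses the convexity of $D$ and the data processing inequality.
For the third, note that each coordinate of $Z_i$ is conditionally Gaussian, with a random mean $\mu$ and a variance $\tau_*^2\ge\tau^2$ that satisfy $\E\mu^2+\tau_*^2=1+v$.
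The coordinate thus contributes $\frac12(\E\mu^2+\tau_*^2-1-\log\tau_*^2)\le v/2-\log\tau$.

For $i\le m+1$ the probability of $y_i$ given all earlier letters is at most a constant times $P(y_i\mid c_i)$, by \eqref{eq:clt}. On these blocks the model saves at most $O(1)$ in expectation.

\block{Summing over blocks.}
By \eqref{eq:comp} and \eqref{eq:model}, for large $M$ the model loses at least $k\log\tau-2\delta$ against $\theta$ in expectation on each block $i\ge m+2$.
So on some input of $\lfloor n/B\rfloor$ blocks it loses at least $\lfloor n/B\rfloor(k\log\tau-2\delta)-O(1)$ against some $\theta\in\T$.
Extend this input to length $n$, always appending a letter to which the model gives at most the probability that $p_\theta$ gives. The loss does not decrease.
Since $1/B=(1-o(1))\,m/M$, the theorem follows from \eqref{eq:choice}.
\end{proof}

\paragraph{Second Main Result.}
The lower bound is tight. It can be approached by a time-invariant model, and changes of the competitor add little.

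\begin{thm}\label{thm:upper}
Let Assumption~\ref{asm} hold and let $\eps>0$. There are constants $C$ and $M_0$ such that for every $M\ge M_0$ some time-invariant model $\brm$ of recall $M$ satisfies
\[
 R_s(x_{1:n};\brm)\ \le\ (1+\eps)\,\frac{k\pi^2}{8M}\,n+C\,s\log M
\]
for all $n,s\geq1$ and all $x_{1:n}$.
\end{thm}

\noindent
Theorems~\ref{thm:lower} and \ref{thm:upper} together give the optimal rate.

\begin{cor}
If Assumption~\ref{asm} holds, then $\lim_{M\to\infty}M\rho_M=k\pi^2/8$.
\end{cor}

\noindent
The idea is easiest to see for real observations $Z_i$ and a Gaussian competitor of variance $1$.
Let $f(z)=1-\sum_{j=1}^mw_jz^j$ be the optimal polynomial constructed in Lemma~\ref{lem:poly}. Predict $Z_i$ by a Gaussian with mean $\sum_jw_jZ_{i-j}$ and variance $\sigma_m^2$.
Because $\sum_jw_j=1$, we may shift the competitor's mean to $0$. The excess code length of $Z_i$ is then
\[
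 \log\sigma_m+\frac{(Z_i-\sum_jw_jZ_{i-j})^2}{2\sigma_m^2}-\frac{Z_i^2}2 .
\]
By Parseval's identity the quadratic terms have a non-positive sum, apart from boundary terms.
We apply this predictor to the parameter estimates of successive blocks, and add a fallback code for blocks on which the Gaussian approximation fails.

Fix a compact set $\T'\subset\mathcal U$ whose interior contains $\T$. For a block $y$ let $\hat\theta(y)$ minimize $\ell(y;\cdot)$ over $\T'$, with ties broken by a fixed rule.

\begin{dfn}\label{dfn:brm}
Fix $m\ge1$, and let $\sigma=\sigma_m$ and $B=\lfloor(M-r)/(m+1)\rfloor\geq3$. For a block $y_i$ of length $B$ that follows the blocks $y_{i-m},\dots,y_{i-1}$ of length $B$, define three distributions.
\begin{itemize}
\item $Q_1(y_i):=\E\,e^{-\ell(y_i;\vartheta)}$, where $\vartheta$ is Gaussian with mean $\sum_jw_j\hat\theta(y_{i-j})$ and covariance $\frac{\sigma^2-1}B\,I_{\hat\theta(y_{i-1})}^{-1}$. Values $\vartheta\notin\T'$ are replaced by a fixed point of $\T$.
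\item $Q_0$ is a mixture over all ways to cut the block into pieces, in the spirit of \cite{willems}. Each of the $B-1$ gaps is a cut with probability $1/B$, independently. Each piece is coded by a fresh Laplace (add-one) estimator for every context.
\item $Q:=(1-\frac1B)\,Q_1+\frac1B\,Q_0$.
\end{itemize}
For $0\le j<B$ let $q_j(\,\cdot\,;x_{<t})$ be the conditional distribution of $x_t$ under $Q$ when the current block starts at position $t-j$.
The \emph{bounded recall model} is $\brm:=\frac1B\sum_{j}q_j$.
\end{dfn}

\noindent
This model is time-invariant and looks back at most $(m+1)B+r\le M$ letters. Averaging over the block positions is the device of \cite{schneider}.

On $L$ letters the Laplace estimator exceeds their order-$0$ empirical entropy by at most $(N-1)\log(L+1)$. A given way to cut a block into $j$ pieces has probability at least $B^{-(j-1)}/e$.
Hence, with $C_0=2N^{r+1}+2$, every cut of a block $y$ into pieces $y^{(1)},\dots,y^{(j)}$ gives
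\begin{equation}\label{eq:safe}
 -\log Q(y)\le\sum_{1\le l\le j}\big(h(y^{(l)})+C_0\log B\big).
\end{equation}
The next lemma shows that the Gaussian approximation holds unless this fallback beats the competitor by a wide margin.

\begin{lem}\label{lem:local}
Fix $C_1,A>0$ and let $B$ be large. Suppose that $\theta\in\T$ and a block $y$ of length $B$ satisfy $\ell(y;\theta)-h(y)\le C_1\log B$.
Then there is a vector $Z$, not depending on $A$, with $\|Z\|=O(\sqrt{\log B})$ and
\begin{align}
 \ell(y;\theta)-\ell\big(y;\theta+u/\sqrt B\big)&=\tfrac12|Z|_\theta^2-\tfrac12|u-Z|_\theta^2+O(B^{-2/5})
 \quad\text{for }\|u\|\le A\sqrt{\log B},\label{eq:lan}\\
 \sqrt B\,\big(\hat\theta(y)-\theta\big)&=Z+O(B^{-1/5}).\label{eq:mle}
\end{align}
The error terms are uniform in $\theta$, $y$ and the context preceding $y$.
\end{lem}
\begin{proof}
Let $n(c,x)$ count the positions of $y$ with context $c$ and letter $x$, and let $n(c)=\sum_xn(c,x)$. Let $\eta>0$ be a lower bound on all table entries over $\T'$.

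\block{Counts.}
We have $\ell(y;\theta)-h(y)=\sum_cn(c)\,D\big(n(c,\cdot)/n(c)\,\|\,p_\theta(\cdot\mid c)\big)$. Pinsker's inequality gives
$n(c,x)=n(c)p_\theta(x\mid c)+O(\sqrt{B\log B})$.
The number of transitions into a context $c$ differs from $n(c)$ by at most one.
So the row vector $\mathbf n=(n(c))_c$ satisfies $\|\mathbf n-\mathbf nK\|_1=O(\sqrt{B\log B})$, where $K$ is the transition matrix of the contexts under $p_\theta$.
All entries of $K^r$ are at least $\eta^r$, hence
\[
 \|\mathbf n-B\nu_\theta\|_1\le\|\mathbf n-\mathbf nK^r\|_1+\|(\mathbf n-B\nu_\theta)K^r\|_1
 \le r\|\mathbf n-\mathbf nK\|_1+(1-\eta^r)\|\mathbf n-B\nu_\theta\|_1 .
\]
It follows that
\begin{equation}\label{eq:counts}
 n(c,x)=B\nu_\theta(c,x)+O\big(\sqrt{B\log B}\big).
\end{equation}

\block{Expansion.}
Let $Z=B^{-1/2}I_\theta^{-1}\sum_{c,x}n(c,x)\nabla\log p_\theta(x\mid c)$. The gradients have mean zero under $\nu_\theta$, so \eqref{eq:counts} gives $\|Z\|=O(\sqrt{\log B})$.
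By \eqref{eq:counts} again, the Hessian of $\ell(y;\cdot)$ at $\theta$ is $BI_\theta+O(\sqrt{B\log B})$. The third derivatives are $O(B)$ on $\T'$.
The left side of \eqref{eq:lan} is therefore $u^\top I_\theta Z-\frac12|u|_\theta^2+O(B^{-1/2}\log^{3/2}B)$, which proves \eqref{eq:lan}.

\block{The estimate.}
An injective, continuously differentiable map whose derivative has full rank is bi-Lipschitz on compact sets.
Together with Pinsker's inequality, $\nu_\theta(c)\ge\eta^r$ and \eqref{eq:counts}, this gives a constant $\kappa>0$ such that for all $\theta'\in\T'$
\[
 \ell(y;\theta')-\ell(y;\theta)=\sum_{c,x}n(c,x)\log\frac{p_\theta(x\mid c)}{p_{\theta'}(x\mid c)}
 \ge\kappa B\|\theta'-\theta\|^2-O\big(\sqrt{B\log B}\big)\|\theta'-\theta\| .
\]
The left side is non-positive at $\theta'=\hat\theta(y)$, so $\hat u=\sqrt B(\hat\theta(y)-\theta)$ is $O(\sqrt{\log B})$.
For large $B$ the point $\theta+Z/\sqrt B$ lies in $\T'$, so its code length is at least that of $\hat\theta(y)$.
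Comparing \eqref{eq:lan} at $u=\hat u$ and $u=Z$, with a sufficiently large constant in place of $A$, yields $|\hat u-Z|_\theta^2=O(B^{-2/5})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:sigma} we can fix $m$ with $(m+1)\log\sigma_m<(1+\eps)\pi^2/8$. We use Definition~\ref{dfn:brm} and let $M\to\infty$. All error terms are uniform in the input and the PWS.

There are $B$ ways to tile the integers by blocks of length $B$, and each tiling defines a model through $Q$.
In every step $\brm$ is the average of these $B$ models. By concavity of the logarithm it suffices to prove the bound for each tiling.
Fix a tiling and a PWS with at most $s$ segments, and continue the input after position $n$ with the padding letter.
The code length of $x_{1:n}$ is at most the sum of $-\log Q(y_i)$ over the blocks $y_i$ that meet $(0,n]$.
Let $e_i$ be $-\log Q(y_i)$ minus the code length that the PWS spends in $y_i$.

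\block{Blocks that cross a segment boundary.}
There are at most $s+1$ boundaries, including $0$ and $n$. They cut these blocks into at most $2(s+1)$ pieces in total.
A piece of padding has empirical entropy $0$. On every other piece the PWS spends at least the empirical entropy.
By \eqref{eq:safe} these blocks contribute at most $4sC_0\log B$ to $\sum_ie_i$.

\smallskip
Now fix a segment with parameter $\theta$ and consider the blocks contained in it.
Call such a block \emph{good} if $\ell(y_i;\theta)-h(y_i)\le(m+1)C_0\log B$, and \emph{bad} otherwise.
For a good block let $Z_i$ be the vector of Lemma~\ref{lem:local}. For all other integers $i$ let $Z_i=0$.

\block{Case 1: $y_i$ is bad.}
Inequality \eqref{eq:safe} with a single piece gives $e_i\le-mC_0\log B$.

\block{Case 2: $y_i$ is good, but $y_{i-m},\dots,y_{i-1}$ are not all good blocks of the segment.}
We have $h(y_i)\le\ell(y_i;\theta+Z_i/\sqrt B)$. So \eqref{eq:safe} and \eqref{eq:lan} give
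\[
 e_i\le C_0\log B-\tfrac12|Z_i|_\theta^2+o(1).
\]

\block{Case 3: $y_{i-m},\dots,y_i$ are all good blocks of the segment.}
Let $a=\sum_jw_jZ_{i-j}$, and let $\psi$ be the Gaussian density with mean $a$ and covariance $(\sigma^2-1)I_\theta^{-1}$.
By \eqref{eq:mle} and $\sum_jw_j=1$, the Gaussian variable $u=\sqrt B(\vartheta-\theta)$ has mean $a+O(B^{-1/5})$ and inverse covariance $(I_\theta+O(B^{-2/5}))/(\sigma^2-1)$.
For any fixed $A$ its density on the ball $\|u\|\le A\sqrt{\log B}$ is therefore $(1+o(1))\psi(u)$. On this ball $\vartheta\in\T'$ for large $B$, and \eqref{eq:lan} gives
\[
 Q_1(y_i)\,e^{\ell(y_i;\theta)}\ge(1-o(1))\,e^{|Z_i|_\theta^2/2}\int_{\|u\|\le A\sqrt{\log B}}e^{-|u-Z_i|_\theta^2/2}\,\psi(u)\,du .
\]
Taken over all of $\R^k$, the integral equals $\sigma^{-k}\exp(-|Z_i-a|_\theta^2/(2\sigma^2))$.
The integrand is proportional to a Gaussian density with bounded covariance, whose mean lies between $Z_i$ and $a$ and is thus $O(\sqrt{\log B})$.
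For a large enough constant $A$ the ball carries a fraction $1-o(1)$ of the integral. Since $Q\ge(1-\frac1B)Q_1$, we conclude that
\[
 e_i\le k\log\sigma+\frac1{2\sigma^2}\Big|Z_i-\sum_jw_jZ_{i-j}\Big|_\theta^2-\frac12|Z_i|_\theta^2+o(1).
\]

\block{Summing over blocks.}
We have $|f|\le\sigma$ on the unit circle. Parseval's identity, applied to each coordinate of $I_\theta^{1/2}Z_i$, gives
\[
 \sum_{i\in\mathbb Z}\Big|Z_i-\sum_jw_jZ_{i-j}\Big|_\theta^2\le\sigma^2\sum_{i\in\mathbb Z}|Z_i|_\theta^2 .
\]
So the quadratic terms of Cases~2 and 3 have a non-positive sum.
A block in Case~2 is one of the first $m$ blocks of the segment or one of the $m$ blocks after a bad block.
Each bad block saves $mC_0\log B$, so the terms $C_0\log B$ of Cases~1 and 2 add up to at most $mC_0\log B$ per segment.
All segments together contain at most $n/B$ blocks. Hence
\begin{equation}\label{eq:final}
 \sum_ie_i\le\frac nB\,\big(k\log\sigma_m+o(1)\big)+(m+4)\,C_0\,s\log B .
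\end{equation}
Since $1/B=(1+o(1))(m+1)/M$, the choice of $m$ completes the proof.
\end{proof}

\section{Choice of Weights}\label{sec:choice}

\paragraph{Optimal Weights.}
By \eqref{eq:final}, a fixed $m$ achieves the constant $(m+1)\log\sigma_m$ per parameter.
For $m=1,2,3$ this is about $1.386$, $1.295$ and $1.267$, already close to $\pi^2/8\approx1.234$.

The weights $w_j$ can be read off from \eqref{eq:lattice} with all angles equal to $\phi=\pi/(2m+2)$.
A term of degree $j$ in $F$ selects the entry $z$ in $j$ of the $m$ factors $\Delta$.
There are $\binom{j-1}{i-1}\binom{m+1-j}i$ selections that form $i$ runs, and each has coefficient $(-\sin^2\phi)^i\cos^{m+1-2i}\phi$. Thus
\[
 w_j=\sum_{i\ge1}(-1)^{i-1}\binom{j-1}{i-1}\binom{m+1-j}{i}\tan^{2i}\phi .
\]
If $m\to\infty$ and $j/m\to a\in(0,1)$, dominated convergence gives
\[
 m\,w_j\ \to\ \sum_{i\ge1}(-1)^{i-1}\frac{a^{i-1}(1-a)^i}{(i-1)!\,i!}\Big(\frac\pi2\Big)^{2i}
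 =\frac\pi2\sqrt{\frac{1-a}a}\;J_1\big(\pi\sqrt{a(1-a)}\big),
\]
where $J_1$ is the Bessel function of order one.
This curve describes the weight of data of age $aM$. It starts at $\pi^2/4$ and vanishes linearly at the end of the window.

\paragraph{Windowed Smoothing.}
The model $\brm$ is expensive to evaluate, and its analysis needs probabilities bounded away from zero.
For memoryless competitors a simple model needs no such bound. In the rest of this section $r=0$.

For a sequence $y_1y_2\dots$ let $b_j(x):=\sum_{i\le j}i\,[y_i=x]$ and $T_j:=j(j+1)/2$, where $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise.
The frequencies $b_j(x)/T_j$ follow the smoothing recursion of \cite{mattern15} with rates $\alpha_j=(j-1)/(j+1)$.
We start this recursion at every position of the window and average the predictions.
Linearly growing weights are a known way to remove a logarithm in stochastic gradient descent \cite{lacoste}, and they serve the same purpose here.

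\begin{dfn}
Let $q(x;y_{1:j-1}):=\dfrac{b_{j-1}(x)+j/2}{j(j+N-1)/2}$. The time-invariant model $\win$ of recall $M$ predicts
\[
 \win(x;x_{<t}):=\frac1{T_{M+1}}\sum_{j=1}^{M+1}j\,q(x;x_{t-j+1:t-1}).
\]
\end{dfn}

\noindent
Collecting terms shows that $\win$ is a weighted count over the window:
\begin{equation}\label{eq:filter}
 \win(x;x_{<t})=\frac{\omega_0}2+\sum_{d=1}^M\omega_d\,[x_{t-d}=x],\qquad
 \omega_d:=\frac2{T_{M+1}}\sum_{j=d+1}^{M+1}\frac{j-d}{j+N-1}.
\end{equation}

\begin{lem}\label{lem:weighted}
Every sequence $y_{1:L}$ and every distribution $p$ satisfy
\[
 \sum_{j=1}^{L}j\,\log\frac{p(y_j)}{q(y_j;y_{1:j-1})}\le(N-1)L .
\]
\end{lem}
\begin{proof}
Let $\varphi(b)=b\log b-b$ with $\varphi(0)=0$, and let $\Phi_j=\sum_x\varphi(b_j(x))-\varphi(T_j)$. Then $\Phi_0=0$ and $\Phi_j=\max_p\sum_{i\le j}i\log p(y_i)$.
With $b=b_{j-1}(y_j)$, concavity of the logarithm gives
\[
 \varphi(b+j)-\varphi(b)=\int_b^{b+j}\log z\,dz\le j\log(b+j/2).
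\]
For $j\ge2$ we use $\log\frac{j+1}{j-1}\ge\frac2j$ and get
\[
 \varphi(T_j)-\varphi(T_{j-1})=j\log T_j+T_{j-1}\log\frac{j+1}{j-1}-j\ge j\log T_j-1 .
\]
The resulting bound also holds for $j=1$. Therefore
\[
 \Phi_j-\Phi_{j-1}-j\log q(y_j;y_{1:j-1})\le j\log\frac{j+N-1}{j+1}+1\le N-1 .
\]
Summing over $j$ proves the lemma.
\end{proof}

\begin{thm}\label{thm:win}
Let $M\ge N$. Every sequence $x_{1:n}$ and every partition $\mathcal S$ of $(0,n]$ satisfy
\[
 \ell(x_{1:n};\win)-\sum_{(a,b]\in\mathcal S}h(x_{a+1:b})\le\frac{2(N-1)}{M+2}\,n+|\mathcal S|\,(M+1)\log(44N).
\]
For $M<N$ the same holds with another constant, depending on $M$ and $N$, in place of $(M+1)\log(44N)$.
\end{thm}
\begin{proof}
Consider one segment $y$ of length $L$, and let $p$ be its empirical distribution.

\block{All but the first $M$ letters.}
These letters receive the same predictions as in the two-sided periodic sequence $\dots yyy\dots$. They therefore cost at most as much as one full period of that sequence.
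In every step of the period, concavity bounds $-\log\win$ by the weighted average of the terms $-\log q$.
Group these terms by their starting position $t-j+1$ modulo $L$. Each of the $L$ groups contains one term for each $j=1,\dots,M+1$, and Lemma~\ref{lem:weighted} applies to it.
So a period costs at most
\[
 h(y)+L\,\frac{(N-1)(M+1)}{T_{M+1}}=h(y)+\frac{2(N-1)}{M+2}\,L .
\]

\block{The first $M$ letters.}
By \eqref{eq:filter} they cost at most $M\log(2/\omega_0)$, which settles the case $M<N$.
Let $M\ge N$ and $K=\lceil M/2\rceil$. For $0\le d<K$ we have
\[
 \omega_d\ge\frac{2\,T_{M+1-d}}{(M+N)\,T_{M+1}}\ge\frac1{4M}.
\]
Within any $K$ consecutive positions, the $i$-th occurrence of a letter thus has probability at least $(i-\frac12)/(4M)\ge i/(8M)$.
If letter $x$ occurs $n_x$ times there, the product of the $K$ probabilities is at least
\[
 \frac{\prod_xn_x!}{(8M)^K}\ge\frac{K!}{(8MN)^K}\ge(16eN)^{-K}.
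\]
Two such stretches cover the first $M$ letters of the segment, after extending the input if necessary. These letters cost at most $2K\log(16eN)\le(M+1)\log(44N)$.
Summing over the segments gives the claim.
\end{proof}

\noindent
For fixed $N$ and $M=\lceil\sqrt n\,\rceil$, Theorem~\ref{thm:win} gives redundancy $O(s\sqrt n)$ for all $s$. So the guarantee of \cite{mattern15} is available to a model that erases every letter after $\lceil\sqrt n\,\rceil$ steps.

Theorem~\ref{thm:lower} also applies against the empirical entropy, since enlarging the set of competitors can only increase the redundancy.
For fixed $N$, the optimal rate against all memoryless sources therefore lies between
\[
 (1-o(1))\,\frac{\pi^2}8\cdot\frac{N-1}M\qquad\text{and}\qquad2\cdot\frac{N-1}{M+2}.
\]

\section{Conclusion}\label{sec:end}

For regular families of finite-order Markov sources, forgetting everything older than $M$ letters costs asymptotically $\pi^2/(8M)$ nats per letter and parameter.
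No model of recall $M$ does better. Time-invariant models come arbitrarily close while paying $O(\log M)$ per segment of a PWS.
The factor $\log M$ of periodic resets is thus avoidable, whereas the factor $\pi^2/4$ over i.i.d.\ inputs is not.

Two questions remain. The first is the exact constant for competitors with arbitrarily small probabilities. For memoryless sources it lies between $\pi^2/8$ and $2$. Our Gaussian approximation does not cover letters that occur only a bounded number of times per window.
The second is running time. Neither model is designed to take constant time per letter, as exponential smoothing does. It would be useful to attain the optimal rate with recall $M$ at that speed.

\end{document}
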